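# A Conditional Lower Bound for Exact Generalized Binary Search with Two Attributes and $k$ Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider active learning of a monotone classification with $k$ ordered labels on $n$ data points with two attributes. For $k=2$, Soons and Feelders implemented generalized binary search by counting monotone classifications, and they left efficient counting for larger $k$ open. We show that under the Strong Exponential Time Hypothesis (SETH), for every fixed $k\ge3$ and $\varepsilon>0$, the exact count cannot be computed in time $O(n^{k-1-\varepsilon})$. This holds even for samples of polylogarithmic width. On such samples the exponent is optimal, since $O(n^{k-1}\log n)$ additions always suffice. The same lower bound holds for any algorithm that outputs a query point of exactly maximum entropy, whether or not it counts. With $k$ as a parameter, the counting problem is #W[1]-hard.

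**Keywords:** Active learning, monotonicity constraints, order polynomial, fine-grained complexity.

## 1 Introduction

Suppose that patients are to be assigned to one of $k$ risk grades on the basis of two measurements, and that a higher measurement never lowers the grade. An expert can grade any patient, but we want to consult the expert rarely. Generalized binary search (GBS) [4] regards all monotone gradings as equally likely, and asks about the patient whose grade is most uncertain. The direct way to find this patient is to count monotone gradings.

Soons and Feelders [14] do this for two attributes and two labels, by a recursion on the matrix of attribute values. For more labels they report that they found no efficient method, and they turn to a heuristic. We determine how far their result can be extended:

1. Under SETH, exact counting with a fixed number $k\ge3$ of labels requires time $n^{k-1-o(1)}$ (section 3.2). A sweep algorithm uses $O(n^{k-1}\log n)$ additions (section 3.1). The two bounds match in running time on samples of polylogarithmic width.
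2. Under SETH, selecting the exact GBS query point also requires time $n^{k-1-o(1)}$, already for the first query (section 4). On samples of polylogarithmic width this exponent is within $\omega-2<0.38$ of optimal, where $\omega$ is the exponent of matrix multiplication.

The number of monotone classifications is the order polynomial evaluated at $k$. For general orders it is #P-complete already at $k=2$ [13]. For two-dimensional orders the case $k=2$ takes polynomial time [12, 7], and for a matrix without empty cells MacMahon's product formula covers every $k$ [15].

The closest earlier lower bound is due to Dittmer and Pak [5], who proved that counting linear extensions of two-dimensional orders is #P-complete. By interpolation, our problem is therefore #P-hard when $k$ may be as large as $n$. Counting order-preserving maps is also W[1]-hard when the parameter is the pathwidth of the cover graph [1]. Neither result applies to a fixed number of labels, and both are compatible with a running time of $2^kn^2$. We know of no earlier superlinear lower bound for two attributes and fixed $k$.

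We borrow two ideas. Making unwanted configurations vanish modulo a prime is the method of Brightwell and Winkler [3], used in dimension two in [5]; see [2] for a related technique. The passage from satisfiability to orthogonal vectors is due to Williams [16]. Our main new ingredient is a sample that simulates a layered graph with a number of points linear in its number of edges, however many of those edges cross. The proofs are in the appendices.

## 2 Preliminaries

A *planar sample* is a set $X$ of $n$ distinct vectors in $\mathbb Z^2$ with the coordinatewise order $\preceq$. These are the incomplete matrix orders of [14]. Equivalently, they are the intersections of two linear orders, namely the two lexicographic orders. Replacing a point by a chain preserves this property, since we can make the replacement in both linear orders.

A *monotone classification* is a map $f:X\to\{1,\dots,k\}$ with $f(x)\le f(x')$ whenever $x\preceq x'$. We denote their number by $\Omega_k(X)$, and write
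$$r=k-1.$$
The sets $L_i=\{x:f(x)\le i\}$ identify monotone classifications with nested sequences $L_1\subseteq\dots\subseteq L_r$ of lower sets [14]. A *GBS point* is a point $x$ that maximizes the entropy of $f(x)$ when $f$ is a uniformly random monotone classification.

The *width* $w$ of $X$ is the size of its largest antichain. A lower set is determined by its maximal elements, so
$$\Omega_k(X)\le\Omega_2(X)^{k-1}\le(n+1)^{w(k-1)}.\tag{1}$$
We call $X$ *narrow* if $w\le(\log_2n)^3$. For narrow samples the count has polylogarithmically many bits.

Running times refer to a RAM with words of $O(\log n)$ bits. Unless stated otherwise, $k$ is fixed and constants may depend on it.

SETH [10] states that for every $\delta>0$ there is a $\kappa$ such that $\kappa$-SAT on $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$. Randomized SETH states the same for algorithms with bounded error. The weaker hypothesis ETH states that for some $\delta>0$, 3-SAT cannot be decided in time $O(2^{\delta\nu})$.

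## 3 Counting Monotone Classifications

### 3.1 An Upper Bound

Polynomial time for fixed $k$ follows from a routine sweep. We describe a version that attains the right exponent.

Replace the coordinates by the ranks in the two lexicographic orders. Number the points $1,\dots,n$ by decreasing first coordinate, and let $y_t$ be the second coordinate of point $t$. The *state* of a monotone classification $f$ of the first $t$ points is the weakly increasing vector $a=(a_1,\dots,a_r)$ with
$$a_j=\max\bigl(\{0\}\cup\{y_s:s\le t,\ f(s)\le j\}\bigr).$$
There are $O(n^r)$ states. A state can be entered at only one step of the sweep, so its count has to be computed only once. Appendix A gives the details.

**Theorem 1.** *Fix $k\ge2$. For a planar sample $X$, the number $\Omega_k(X)$ can be computed with $O(n^{k-1}\log n)$ additions and word operations. Hence time $n^{k-1}(\log n)^{O(1)}$ suffices to compute it exactly if $X$ is narrow, and to compute it modulo a fixed prime for any planar $X$.*

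### 3.2 A Matching Lower Bound

**Theorem 2.** *Consider the problem of computing $\Omega_k(X)$ for planar samples $X$.*

*(a) Under SETH, for fixed $k\ge3$ and $\varepsilon>0$, it cannot be solved in time $O(n^{k-1-\varepsilon})$, even on narrow samples.*

*(b) Under randomized SETH, for fixed $k\ge3$, $\varepsilon>0$ and prime $p$, it cannot be solved modulo $p$ in time $O(n^{k-1-\varepsilon})$.*

*(c) With $k$ as a parameter, it is #W[1]-hard under parameterized Turing reductions. Under ETH it cannot be solved in time $g(k)n^{o(k)}$ for any function $g$.*

The recursion of [14] uses a constant number of operations per matrix cell. Since $n$ points fit in an $n\times n$ matrix, part (a) excludes time linear in the number of cells for every $k\ge4$.

We now describe the construction behind the theorem. Let $C\subset\mathbb Z^2$ be a finite set of *cells*. Assume that $C$ lies in a box whose upper-left corner $s$ and lower-right corner $t\ne s$ belong to $C$. A *route* is a lattice path from $s$ to $t$ that moves right or down and turns only at cells of $C$. We write $\gamma\le\gamma'$ if route $\gamma$ is nowhere above route $\gamma'$.

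For each cell $c$ define
$$c^-=2c,\qquad z_c=2c+(1,0),\qquad c^+=2c+(1,1).$$
Put $z'=s^--(1,0)$ and $z''=s^++(0,1)$, and let
$$Y=\{c^-,c^+:c\in C\},\qquad Z=\{z_c:c\in C\setminus\{t\}\}\cup\{z',z''\}.$$
Given a prime $p$, let $q<pk$ be the least power of $p$ with $q\ge k$. The planar sample $X(C,p)$ is obtained from $Y\cup Z$ by replacing each point of $Z$ with a chain of $q-1$ points.

Modulo $p$, a classification of $Y$ contributes to the count only if monotonicity determines the label of every point of $Z$. This forces the boundaries between consecutive labels to be routes. Propositions 3 and 4 in Appendix B give
$$\Omega_k(X(C,p))\equiv\#\{\text{sequences of routes }\gamma_1\le\dots\le\gamma_r\}\pmod p.\tag{2}$$

For example, take $k=p=3$ and $C=\{s,t\}$, so that the sample has ten points. If $s$ and $t$ share a row, there is one route, and the count is $124\equiv1$. If they share neither a row nor a column, there is no route. The sample then consists of two incomparable chains of sizes 8 and 2, and the count is $45\cdot6\equiv0$.

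A row and a column that meet outside $C$ form a crossing at which no route can turn, and this crossing costs no data points. We can therefore let each of the $k-1$ boundaries carry one of $n^{1-o(1)}$ bit vectors, and compare bits with its neighbors. Appendix B uses this to count orthogonal $(k-1)$-tuples of vectors.

## 4 Selecting the Query Point

An active learner needs only the query point, and one might hope to find it without counting. In the worst case this does not avoid the lower bound.

**Theorem 3.** *Consider the problem of finding a GBS point of a planar sample.*

*(a) Under SETH, for fixed $k\ge3$ and $\varepsilon>0$, it cannot be solved in time $O(n^{k-1-\varepsilon})$, even on narrow samples.*

*(b) Under ETH, with $k$ part of the input, it cannot be solved in time $g(k)n^{o(k)}$.*

*(c) For fixed $k\ge3$ and $\varepsilon>0$, it can be solved on narrow samples in time $O(n^{k-3+\omega+\varepsilon})$.*

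For the lower bounds we add to $X$ a point whose entropy encodes $\Omega_k(X)$ and exceeds the entropy of all other points. Beside it we place a second component with a point whose entropy we can tune. Each choice of GBS between the two reveals one comparison, and binary search recovers the count. Appendix C proves (a) and (b), and Appendix A proves (c).

## 5 Conclusion

With two attributes, each additional label raises the exponent of exact counting by one. Under SETH this is unavoidable, and exact GBS is subject to the same lower bound. This gives a worst-case justification for the decision in [14] to use a heuristic for non-binary problems.

Our bounds concern exact computation, and do not exclude fast approximations of the count or of the best entropy. Three gaps remain. The exponent for selecting the query point on narrow samples lies, under SETH, between $k-1$ and $k-3+\omega$. On samples that are not narrow, the length of the numbers can cost up to another factor $n$ in time. Finally, our hard matrices are sparse, so dense matrices may be harder still in terms of their side length.

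## Appendix A

This appendix proves Theorem 1 and Theorem 3(c). We use the notation of section 3.1.

Suppose the first $t-1$ points have been labeled and the state is $a$. Put $a_0=0$, and let $l$ be the largest index with $a_l<y_t$. No earlier point lies below point $t$, and the earlier points above it are those with $y_s>y_t$. So the admissible labels for point $t$ are $1,\dots,l+1$. Label $l+1$ leaves the state unchanged. A label $i\le l$ overwrites $a_i,\dots,a_l$ with $y_t$. We call this a *move* $a\to a'$ at step $t$ with *block* $[i,l]$.

Let $b(a)$ be the largest $t$ such that $y_t$ occurs in $a$, with $b(0)=0$. Let $F(a)$ count the monotone classifications of the first $b(a)$ points that have state $a$. Let $G(a)$ count the ways to extend one of them to all points.

**Proposition 1.** *All values of $F$ and $G$ can be computed with $O(n^r\log n)$ additions and word operations.*

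*Proof.* Every move into a state $a'$ takes place at step $t=b(a')$, and its block $[i,l]$ is the set of positions of $y_t$ in $a'$. It starts from a state $a$ that agrees with $a'$ outside $[i,l]$ and has $b(a)<t$ and $a_l<y_t$. Conversely, each such $a$ has a move to $a'$. Since exactly one label preserves the state at each step, we have $F(0)=1$ and
$$F(a')=\sum_{a\to a'}F(a)\quad(a'\ne0),\qquad G(a)=1+\sum_{a\to a'}G(a').$$

For each interval $[i,l]$ and each choice of the entries outside it, keep a Fenwick tree [8] with index set $\{0,\dots,n\}$. Such a tree supports insertions and prefix sums with $O(\log n)$ additions. Together the trees have size $O(n^r)$.

Process $t$ in increasing order. Each $F(a')$ with $b(a')=t$ is one prefix sum. Once these are computed, insert each $F(a')$ at index $a'_l$ in its tree for every interval $[i,l]$. This takes $O(\log n)$ operations per state.

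For $G$, process $t$ in decreasing order. Insert $G(a')$ at index $y_{b(a')}$ in the tree for its own block. Then $G(a)$ is obtained from one suffix sum for each interval. $\square$

Theorem 1 follows, because $\Omega_k(X)=\sum_aF(a)$ and no partial sum in the computation of $F$ exceeds this total.

**Proposition 2.** *For $k\ge3$, the numbers $\#\{f:f(t)\le j\}$ for all $t$ and $j$ can be computed with $O(n^{r-2+\omega+\varepsilon})$ arithmetic operations.*

*Proof.* Fix $j\le r$. Let $J(u,t)$ count the monotone classifications of $X$ in which $a_j$ changes from $u$ to $y_t$ at step $t$. Running totals of $J$ give, in $O(n^2)$ operations, the number of classifications with $a_j=u$ after step $t$, for all $u$ and $t$. This suffices, since $f(t)\le j$ exactly when $a_j\ge y_t$ after step $t$.

The number $J(u,t)$ is the sum of $F(a)G(a')$ over moves $a\to a'$ at step $t$ with $a_j=u$ and with $j$ in the block. We distinguish two cases.

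1. The block has length at least two. There are $O(n^{r-1})$ such states $a'$. For each of them and each $u$, the sum of $F(a)$ is a prefix sum as in Proposition 1, if we keep a separate tree for each value of $a_j$. The total cost is $O(n^r\log n)$.

2. The block is $\{j\}$. Write a state as $(u,o)$, where $o$ lists the other $r-1$ entries. Put $P[u,o]=F(u,o)$, or $0$ if $(u,o)$ is not a state. Put $Q[o,t]=G(y_t,o)$ if $(y_t,o)$ is a state and all entries of $o$ lie in $\{0,y_1,\dots,y_{t-1}\}$, and $0$ otherwise. The contribution to $J(u,t)$ is $(PQ)[u,t]$ if $u\in\{0,y_1,\dots,y_{t-1}\}$ and $u<y_t$, and is $0$ otherwise. The product $PQ$ splits into $O(n^{r-2})$ products of square matrices of order $n+1$. $\square$

On narrow samples these counts have polylogarithmically many bits. A point with label counts $c_1,\dots,c_k$ has entropy $\ln\Omega_k-\Omega_k^{-1}\ln\prod_jc_j^{c_j}$. Etessami, Stewart and Yannakakis [6] show that two products of a fixed number of powers, with positive integer bases and exponents given in binary, can be compared in polynomial time. So two entropies can be compared exactly in polylogarithmic time, which proves Theorem 3(c).

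## Appendix B

This appendix proves Theorem 2. We start with the sets $C$, $Y$ and $Z$ of section 3.2.

A lower set $L$ of $Y$ *decides* $z\in Z$ if $z\preceq y$ for some $y\in L$, or $y\preceq z$ for some $y\in Y\setminus L$. It is *good* if it decides every point of $Z$.

**Proposition 3.** *Modulo $p$, the number $\Omega_k(X(C,p))$ equals the number of sequences $L_1\subseteq\dots\subseteq L_r$ of good lower sets.*

*Proof.* We first check that a point of $Y$ lies between any two distinct comparable points of $Z$. If $z_c\prec z_d$, then $d^-$ lies between them when $c$ and $d$ share a row, and $c^+$ does otherwise. The point $z'$ is minimal, and every point above it is $\succeq s^-$. The point $z''$ is maximal, and every point below it is $\preceq s^+$.

Fix a monotone classification $f$ of $Y$. For $z\in Z$, let $\ell_z$ be the largest label below $z$, or $1$ if there is none. Let $h_z$ be the smallest label above $z$, or $k$ if there is none. An extension of $f$ gives the chain at $z$ a weakly increasing sequence in $[\ell_z,h_z]$. These choices are independent, because $z\prec\tilde z$ implies $h_z\le\ell_{\tilde z}$ by the first paragraph. With $\Delta_z=h_z-\ell_z$, the number of extensions is therefore
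$$\prod_{z\in Z}\binom{q-1+\Delta_z}{\Delta_z}.$$
For $0<\Delta<q$, the identity
$$\Delta\binom{q-1+\Delta}{\Delta}=q\binom{q-1+\Delta}{\Delta-1}$$
shows that $p$ divides $\binom{q-1+\Delta}{\Delta}$. Since $\Delta_z<k\le q$, the product is $1$ if all $\Delta_z$ vanish, and is divisible by $p$ otherwise.

Finally, $L_i=\{y:f(y)\le i\}$ fails to decide $z$ exactly when $\ell_z\le i<h_z$. So all $\Delta_z$ vanish exactly when all $L_i$ are good. $\square$

We need some facts about a route $\gamma$. Each step increases $x-y$ by one, so $\gamma$ has exactly one lattice point on each diagonal $x-y=\text{const}$ of the box. A lattice point $c$ of the box is *below*, *on* or *above* $\gamma$ according to its position on its diagonal. No point of $\gamma$ exceeds another in both coordinates. It follows that

- $c$ is on or below $\gamma$ if and only if $c\preceq b$ for some $b\in\gamma$;
- $c$ is below $\gamma$ if and only if $c+(1,1)\preceq b$ for some $b\in\gamma$.

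The symmetric statements hold for points above $\gamma$. Define
$$L(\gamma)=\{c^-:c\in C\text{ is on or below }\gamma\}\cup\{c^+:c\in C\text{ is below }\gamma\}.$$

**Proposition 4.** *The map $\gamma\mapsto L(\gamma)$ is a bijection from routes to good lower sets. Moreover, $\gamma\le\gamma'$ if and only if $L(\gamma)\subseteq L(\gamma')$.*

*Proof.* Each of $c^-\preceq d^-$, $c^-\preceq d^+$ and $c^+\preceq d^+$ is equivalent to $c\preceq d$. The relation $c^+\preceq d^-$ is equivalent to $c+(1,1)\preceq d$. By the two facts above, $L(\gamma)$ is a lower set.

Say that a lower set $L$ *splits* $c$ if $c^-\in L$ and $c^+\notin L$. We determine when $L$ is good.

No point of $Y$ lies below $z'$, and $s^-$ is the least one above it. So $L$ decides $z'$ exactly when $s^-\in L$. Similarly, $L$ decides $z''$ exactly when $s^+\notin L$. If $L$ does not split a cell $c\ne t$, it decides $z_c$, because $c^-\preceq z_c\preceq c^+$.

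Now suppose that $L$ splits $c\ne t$ and decides $z_c$. There are two cases.

1. Some $y\in L$ has $y\succeq z_c$. Then $y\not\succeq c^+$, so $y$ has the same second coordinate as $z_c$, which is even. Hence $y=d^-$ for a cell $d$ to the right of $c$ in the same row. Since $d^+\succeq c^+$, the cell $d$ is split.
2. Some $y\notin L$ has $y\preceq z_c$. Then $y\not\preceq c^-$, so $y$ has the same first coordinate as $z_c$, which is odd. Hence $y=d^+$ for a cell $d$ under $c$ in the same column. Since $d^-\preceq c^-$, the cell $d$ is split.

Conversely, a split cell $d$ in either position makes $L$ decide $z_c$. So $L$ is good if and only if it splits $s$, and every split cell other than $t$ has a split cell further right in its row or further down in its column.

The set $L(\gamma)$ splits exactly the cells on $\gamma$. As $\gamma$ turns only at cells, $L(\gamma)$ is good.

Given a good $L$, start at $s$ and repeatedly pass to a split cell further right in the row or further down in the column. This process ends at $t$ and traces a route $\gamma$. Every point of $\gamma$ lies between two split cells in the order $\preceq$. If $c$ is on or below $\gamma$, then $c\preceq d$ for some split cell $d$, so $c^-\in L$. If $c$ is below $\gamma$, then $c+(1,1)\preceq d$ for some split cell $d$, so $c^+\in L$. Symmetrically, $c^+\notin L$ if $c$ is on or above $\gamma$, and $c^-\notin L$ if $c$ is above $\gamma$. Thus $L=L(\gamma)$.

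Clearly $\gamma\le\gamma'$ implies $L(\gamma)\subseteq L(\gamma')$. Conversely, this inclusion puts every cell on $\gamma$ on or below $\gamma'$. Every point of $\gamma$ is $\preceq$ such a cell, so $\gamma\le\gamma'$. In particular the map is injective. $\square$

This proves (2). Next we simulate graphs by routes.

A *layered graph* has linearly ordered layers $V_0,\dots,V_T$, with $T\ge2$ even, and edges directed from each layer to the next. Layer $V_0$ consists of the source, and $V_T$ of the sink. We require:

$(*)$ Every edge has a tail of out-degree one or a head of in-degree one.

For source-sink paths, write $P\le P'$ if in every layer the vertex of $P$ is at most that of $P'$.

Let $K$ be the largest layer size, and let $\rho(v)\in\{1,\dots,K\}$ be the rank of $v$ in its layer. Assign to $v\in V_j$ the row $y=\rho(v)-jK$ if $j$ is even, and the column $x=\rho(v)+jK$ if $j$ is odd. Distinct vertices get distinct lines. Let $C$ consist of $s=(0,1)$, $t=(TK+1,1-TK)$, and one cell for each edge, at the intersection of the lines of its ends.

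**Proposition 5.** *The routes of $C$ correspond bijectively to the source-sink paths, and the correspondence preserves $\le$ in both directions.*

*Proof.* Traverse the line of a vertex rightward or downward. The cells of its incoming edges come before those of its outgoing edges. So following the lines of the vertices of a path gives a route, and different paths give different routes.

Conversely, every maximal segment of a route joins two cells. The columns of $s$ and $t$ contain no other cell, so each segment lies on the line of a vertex. The route thus gives a walk from the source to the sink in the underlying undirected graph.

Suppose this walk traverses an edge $e=(u,v)$ backward. The segment on the line of $v$ ends at the cell of $e$. Since $v$ is not the source, that segment starts at an earlier edge cell, which belongs to another edge into $v$. The next segment lies on the line of $u$ and starts at the cell of $e$. Since $u$ is not the sink, it ends at the cell of another edge out of $u$. This contradicts $(*)$. So the walk is a directed path.

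Let $P,P'$ have routes $\gamma,\gamma'$. If $P\le P'$, then each corner of $\gamma$ is $\preceq$ the corresponding corner of $\gamma'$, so $\gamma\le\gamma'$.

Now suppose $\gamma\le\gamma'$. The maximal points of $\gamma'$ are $t$ and its corners between layers $j$ and $j+1$ for even $j$. For even $j<T$, the corner of $\gamma$ between layers $j$ and $j+1$ is $\preceq$ one of these points. Those with a smaller index lie too far left. Those with a larger index, and $t$, lie too low. So it is $\preceq$ the corresponding corner of $\gamma'$. This gives the required inequalities in layers $j$ and $j+1$, and hence $P\le P'$. $\square$

Let $A_1,\dots,A_r$, with $r\ge2$, be nonempty lists of at most $m$ vectors in $\{0,1\}^d$. Entries of a list are distinguished and ordered by their positions. A tuple $(a_1,\dots,a_r)\in A_1\times\dots\times A_r$ is *orthogonal* if $\prod_ia_i[j]=0$ for every coordinate $j$.

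**Proposition 6.** *For each prime $p$ and each nonempty $S\subseteq\{1,\dots,r\}$ one can construct, in time near-linear in its size, a planar sample $X_S$ with $O(pk^2md)$ points and width $O(kd)$, such that*
$$\#\{\text{orthogonal tuples}\}\equiv\sum_{S\ne\varnothing}(-1)^{r-|S|}\,\Omega_k(X_S)\pmod p.$$
*Here the constants are absolute.*

*Proof.* We may assume that $d$ is even, by repeating a coordinate. We build a layered graph with $T=5d+2$. After the source comes a *base layer*. For each coordinate there follow four *test layers* and another base layer. The sink comes last.

A base layer has the vertices $(i,a)$ with $a\in A_i$, ordered lexicographically. The source is joined to all of the first base layer, and all of the last base layer is joined to the sink.

A test layer for coordinate $j$ has vertices $(i,a,\alpha)$ with $a\in A_i$ and $\alpha\in\{0,1\}$. Put $\beta=\alpha\cdot a[j]$. We omit the vertices with $i=1,\ \alpha=0$, and those with $i=r,\ \beta=1$. For every remaining triple there is a directed path from $(i,a)$ in the preceding base layer, through the four copies of $(i,a,\alpha)$, to $(i,a)$ in the next base layer. Condition $(*)$ holds.

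Index the four test layers by $(\sigma,\delta)\in\{0,1\}\times\{1,-1\}$. Order layer $(\sigma,\delta)$ lexicographically by
$$\operatorname{key}(i,a,\alpha)=\begin{cases}(i,\ \delta\beta,\ i,\ a)&\text{if }i\equiv\sigma\pmod2,\\ (i-1,\ \delta\alpha,\ i,\ a)&\text{otherwise.}\end{cases}$$

The pair $(i,a)$ is constant along a source-sink path, and we call $i$ its *color*. Consider paths $P_1,\dots,P_r$, where $P_i$ has color $i$ and vector $a_i$. They are correctly ordered in every base layer. Fix a coordinate $j$, and let $\alpha_i,\beta_i$ be the bits of $P_i$ there. In test layer $(\sigma,\delta)$, the vertex of $P_i$ automatically precedes that of $P_{i+1}$ if $i\not\equiv\sigma$. If $i\equiv\sigma$, it does so exactly when $\delta\beta_i\le\delta\alpha_{i+1}$.

So $P_1\le\dots\le P_r$ exactly when $\alpha_{i+1}=\beta_i$ for all $i<r$ and all coordinates. Since $\alpha_1=1$, these equations determine all bits and give $\beta_r=\prod_ia_i[j]$. The vertex needed by $P_r$ exists exactly when this product is zero. Hence such sequences of paths correspond bijectively to orthogonal tuples.

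In any sequence $P_1\le\dots\le P_r$ that uses all $r$ colors, the first base layer forces $P_i$ to have color $i$. Let $N_S$ count the sequences $P_1\le\dots\le P_r$ in the graph restricted to the colors in $S$. By inclusion-exclusion, the number of orthogonal tuples is $\sum_{S\ne\varnothing}(-1)^{r-|S|}N_S$. Let $C_S$ be the set of cells of the restricted graph, and put $X_S=X(C_S,p)$. By (2) and Proposition 5, $N_S\equiv\Omega_k(X_S)\pmod p$.

The graph has $O(kmd)$ edges and $q<pk$, which gives the size bound.

For the width, group the edges between two consecutive layers by $(i,\alpha,\beta)$, or by $i$ alone at the source and the sink. Within a group, the ranks of both ends are weakly increasing in $a$, so the cells form a chain. Thus $C_S$ has width at most $4rT+2$. The maps $c\mapsto c^-$, $c\mapsto c^+$ and $c\mapsto z_c$ preserve order, and replacing points by chains does not change the width. So $X_S$ has width at most $3(4rT+2)+2$. $\square$

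*Proof of Theorem 2.* (a) Suppose that such an algorithm exists. We may take $\varepsilon\le1$. We use the sparsification lemma [11]: for fixed $\kappa$ and $\eta>0$, a $\kappa$-CNF on $\nu$ variables can be written, in time $2^{\eta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\eta\nu}$ $\kappa$-CNFs on the same variables with $O(\nu)$ clauses each. Take $\eta=\varepsilon/(2r)$, and pad $\nu$ to a multiple of $r$.

For each of these formulas, split the variables into $r$ equal groups, as in [16]. The list $A_i$ has one vector for each assignment to group $i$. Its coordinate $j$ is $0$ if that assignment satisfies clause $j$, and $1$ otherwise. Then $m=2^{\nu/r}$ and $d=O(\nu)$, and the orthogonal tuples are the satisfying assignments.

Their number is at most $2^\nu$, so its residues modulo the first $\nu+1$ primes determine it. Proposition 6 obtains these residues from $O(\nu)$ samples. Each has $m\le n\le m\nu^{O(1)}$ points and width $O(\nu)=O(\log n)$, so it is narrow for large $\nu$. The total time is
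$$2^{\eta\nu}\,m^{r-\varepsilon}\,\nu^{O(1)}=2^{(1-\varepsilon/(2r))\nu}\,\nu^{O(1)}.$$
The saving in the exponent does not depend on $\kappa$, which contradicts SETH.

(b) Keep each list entry independently with probability $1/2$. The number of surviving orthogonal tuples is a multilinear polynomial of degree $r$ in the indicator variables. If an orthogonal tuple exists, condition on all indicators except its own $r$. What remains is a multilinear polynomial in $r$ variables with top coefficient $1$. It is nonzero modulo $p$ somewhere on $\{0,1\}^r$.

So the surviving count is nonzero modulo $p$ with probability at least $2^{-r}$ if the formula is satisfiable, and never otherwise. A constant number of repetitions with the single prime $p$ can therefore replace the $\nu+1$ primes in (a).

(c) Given an algorithm with running time $g(k)n^{o(k)}$, the reduction in (a) decides 3-SAT in time $2^{(\eta+o(k)/(k-1))\nu}\nu^{O(1)}$ for every fixed $k$ and $\eta$. This contradicts ETH.

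Counting $r$-cliques is #W[1]-hard [9]. By taking $r$ copies of the vertex set, so is counting cliques with one vertex in each of $r$ given classes. Introduce a coordinate for each nonadjacent pair $u,u'$ from different classes. The vector of a vertex $v$ has a $1$ there if $v\in\{u,u'\}$, or if the class of $v$ contains neither $u$ nor $u'$. A tuple has product $1$ in this coordinate exactly when it contains both $u$ and $u'$. So the orthogonal tuples are the cliques. Proposition 6 and the Chinese remainder theorem complete the reduction. $\square$

## Appendix C

This appendix proves Theorem 3(a) and (b). Fix $k\ge3$.

Write $A+A'$ for the disjoint union of two orders, and $A\oplus A'$ for the order with all of $A$ below all of $A'$. Both operations preserve planar samples: place $A'$ to the lower right or to the upper right of $A$, respectively. Let $W_M$ be the disjoint union of $M$ chains of two points. For a nonempty planar sample $A$, define the *probe*
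$$\Pi(A,M)=A\oplus(\{v\}+W_M),$$
and call $v$ its *tip*.

Let $e_i=\Omega_i(A)-\Omega_{i-1}(A)$ be the number of monotone classifications of $A$ with largest label $i$. Thus $e_1=1$. Put
$$\lambda_i=\binom{k+2-i}{2}\Big/\binom{k+1}{2}=\prod_{j=1}^{i-1}\frac{k-j}{k+2-j},\qquad\theta_i=e_i\lambda_i^M,\qquad\Theta=\theta_2+\dots+\theta_k.$$
Write $\lambda=\lambda_2<1$. The factors in the product are strictly decreasing, so there is a constant $\mu<1$ with $\lambda_i\le\mu\lambda^{i-1}$ for $i\ge3$.

For $i\le j$, the probe has $\theta_i\binom{k+1}{2}^M$ monotone classifications with largest label $i$ on $A$ and label $j$ at the tip. So the label distribution of the tip is proportional to
$$w_j=1+\theta_2+\dots+\theta_j,\qquad j=1,\dots,k.$$
Denote its entropy by $H(\theta_2,\dots,\theta_k)$. This function is Lipschitz on $\Theta\le1$, where all the probabilities are at least $1/(2k)$.

**Proposition 7.** *There is a rational constant $\tau\in(0,1)$ such that the tip is the unique GBS point of every probe with $\Theta\le\tau$.*

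*Proof.* With probability at least $1-\Theta$, all of $A$ has label $1$. Condition on this event. The tip is then uniform, and the points of $A$ are constant. A point of $W_M$ has a distribution proportional to $(1,\dots,k)$ or its reverse. So the tip has entropy $\ln k$, and all other entropies are smaller by at least a positive constant. Removing the conditioning moves each distribution by at most $\Theta$ in total variation, and entropy is uniformly continuous. $\square$

Put $\varphi(x)=H(x,0,\dots,0)$ and $H_0=\varphi(\tau/2)$. Note that $H_0<\ln k=\varphi(0)$.

**Proposition 8.** *Given $b\ge1$ and a number $y\in[H_0,\ln k]$ to $O(b)$ bits of precision, one can construct in time $b^{O(1)}$ a probe with $O(b)$ points and $\Theta\le\tau$, whose tip has entropy within $2^{-b}$ of $y$.*

*Proof.* For every $N\ge2$ we can build a planar sample $A_N$ with $O(\log N)$ points and exactly $N$ lower sets. Indeed, a single point has two lower sets, adding an isolated point doubles the number, and adding a greatest point increases it by one.

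By bisection, find a rational $x\in[0,\tau/2]$ with $|\varphi(x)-y|\le2^{-b-1}$. Consider $\Pi(A_N,M)$ with $N=2+\lfloor x\lambda^{-M}\rfloor$. It has $O(M)$ points, and
$$x<\theta_2=(N-1)\lambda^M\le x+\lambda^M.$$
Once $M$ exceeds a constant, $N\lambda^M\le x+2\lambda^M\le1$. By (1) we have $e_i\le N^{i-1}$, so for $i\ge3$,
$$\theta_i\le(N\lambda^M)^{i-1}\mu^M\le\mu^M.$$
Since $H$ is Lipschitz, a suitable $M=O(b)$ gives both $\Theta\le\tau$ and the required accuracy. $\square$

**Proposition 9.** *Let $X$ be a planar sample with $n\ge1$ points and width $w$. Suppose we are given $\Omega_j(X)$ for all $j<k$, and an integer $B$ with $\Omega_k(X)\le2^B$. Then $\Omega_k(X)$ can be computed from GBS points of $O(B)$ planar samples, each with between $n$ and $n+O(B)$ points and width at most $w+O(B)$. The additional time is $n(B+\log n)^{O(1)}$.*

*Proof.* Consider the probe $\Pi(X,M)$. We know $e_1,\dots,e_{k-1}$, and have to find $e_k$. For real $E\in[0,2^B]$ put
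$$\psi(E)=H(\theta_2,\dots,\theta_{k-1},E\lambda_k^M).$$
The tip has entropy $\psi(e_k)$. The arguments of $H$ sum to at most $2^{B+1}\lambda^M$. We can therefore choose $M=O(B)$ so that, for all such $E$, this sum is at most $\tau$ and $\psi(E)\ge H_0$.

The last argument of $H$ affects only $w_k$. Let $U=\sum_jw_j\le2k$. Differentiation gives
$$\frac{\partial H}{\partial w_k}=-\frac1{U^2}\sum_{j=1}^kw_j\ln\frac{w_k}{w_j}\le-\frac{\ln(1+\lambda^M)}{4k^2}.$$
For the inequality, note that every term of the sum is nonnegative, that $w_1=1$, and that $w_k\ge1+\theta_2\ge1+\lambda^M$. Hence
$$\psi(E)-\psi(E+1)\ge\frac{\lambda_k^M\ln(1+\lambda^M)}{4k^2}\ge2^{-O(B)}\qquad(0\le E\le2^B-1).$$

Given an integer $E$ in this range, apply Proposition 8 to the midpoint of $\psi(E)$ and $\psi(E+1)$, with $b=O(B)$. This gives a probe $R$ whose tip has entropy strictly between those two values.

In $\Pi(X,M)+R$ the two components are labeled independently. By Proposition 7, the GBS point is one of the two tips. As $\psi$ is decreasing, it is the tip of $\Pi(X,M)$ exactly when $e_k\le E$. Binary search on $E$ determines $e_k$. $\square$

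*Proof of Theorem 3(a) and (b).* The samples in the proof of Theorem 2(a) have width $O(\log n)$. By (1) we can take $B=O(\log^2n)$ for them. The samples produced by Proposition 9 then have width $O(\log^2n)$, and are narrow for large $n$.

For (a), take $\varepsilon\le1$. Theorem 1 supplies $\Omega_j(X)$ for all $j<k$ in time $n^{k-2}(\log n)^{O(1)}$. An $O(n^{k-1-\varepsilon})$ algorithm for GBS points would then give $\Omega_k(X)$ in time $n^{k-1-\varepsilon}(\log n)^{O(1)}$. As in Theorem 2(a), this contradicts SETH.

For (b), compute $\Omega_2(X)$ by Theorem 1, and apply Proposition 9 with $3,4,\dots,k$ labels in turn. For each fixed $k$, this computes $\Omega_k(X)$ on those samples in polynomial time with exponent $o(k)$. As in Theorem 2(c), this contradicts ETH. $\square$
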